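# The Probe Complexity of Percolation Centrality on Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PercIS algorithm of Cruciani and Pellegrina approximates all percolation centralities from $\ell$ sampled shortest paths. On a sparse random graph with $n$ nodes, each sample reads about $\sqrt n$ adjacency lists. We study how far the total of $\ell\sqrt n$ such *probes* can be reduced on $G(n,c/n)$, for fixed $c>1$, accuracy $\varepsilon\ge1/n$ and bounded likelihood ratio.

First, for every state vector chosen independently of the graph, we determine the optimal number of probes, up to polylogarithmic factors in that number and in $\varepsilon$. It is an explicit function of the states, capped at $n$, with no factor $\sqrt n$.

Then we consider algorithms that, like PercIS, must be correct on every graph. For them $\tilde O(\sqrt{n\ell})$ probes suffice on the random graph. If the giant component carries a constant share of the percolation weight and $\varepsilon$ is below a constant, $\tilde\Omega(\sqrt{n/\varepsilon})$ probes are necessary. These two bounds match when the largest centrality is $\tilde O(\varepsilon)$.

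## I. Introduction

Percolation centrality [2] ranks the nodes of a network during a contagion. Each node has a state describing its contamination, and a node is central if it lies on many shortest paths from high states to low states. Exact computation is too slow on large graphs, so the scores are estimated by sampling.

Cruciani and Pellegrina [1] showed that uniform sampling can fail for this measure. Their algorithm PercIS samples pairs of nodes in proportion to their difference in state. If the largest centrality is $\nu$ and the likelihood ratio is bounded, their sample size for additive error $\varepsilon$ is, up to logarithmic factors,
$$\ell=(\nu+\varepsilon)/\varepsilon^2 .$$
Each sample requires a bidirectional BFS. To bound its cost they appeal to random graph models, where it explores about $\sqrt n$ nodes [3].

We ask how much of this exploration is necessary in the simplest such model, $G(n,c/n)$ with fixed $c>1$. We count adjacency lists read, and assume $\varepsilon\ge1/n$ and a bounded likelihood ratio. Our contributions are as follows.

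- We give each node $s$ a weight $\pi_s$, proportional to the distance of its state from the median state. For states independent of the graph, the optimal number of probes is
$$\min\Big\{n,\ \sum_{s:\,\pi_s\ge\varepsilon}(\pi_s/\varepsilon)^2\Big\},$$
up to polylogarithmic factors in the count and in $\varepsilon$ (Theorems 1 and 2). The lower bound holds for each state vector and for all adaptive algorithms.
- For such states, and $\varepsilon$ a polylogarithmic factor above $n^{-1/4}$ or larger, the estimator has a closed form. After a pass over the sorted states, its running time is nearly linear in the probe bound (Proposition 1).
- If correctness on every graph is required, the cost on the random graph still drops to $\tilde O(\sqrt{n\ell})$ probes (Theorem 3). This is optimal when $\nu=\tilde O(\varepsilon)$, provided the giant component carries constant weight and $\varepsilon$ is below a constant (Theorem 4). The target-error experiments of [1] take $\nu/\varepsilon\le10$.

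*Related Works.* Path sampling for betweenness is due to Riondato and Kornaropoulos [4], and Borassi and Natale [3] analyzed the bidirectional BFS on random graphs. Alon et al. [5] proved square-root lower bounds for finding a path in a random graph. These do not apply to centralities, which we estimate without connecting any sampled pair. We know of no earlier probe lower bound for percolation centrality. The lower bound in [1] concerns uniform sampling only.

The closest precedent for our locality result is the work of Aldous and Bhamidi [6], who describe shortest-path flows in the randomly weighted complete graph through local branching structure. The growth, meeting and expansion estimates in Lemma 2 are of a standard kind [3], [7], [8], and we reprove them with the failure probability we need. Lemma 3 follows Kesten's martingale method [9]. Theorem 3 uses the combination formula of sparse grids and multi-index Monte Carlo [10], [11]. Theorem 4 alters rarely inspected parts of the input, as in instance-optimality proofs for bidirectional search [12].

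## II. Preliminaries

### A. Graphs and Percolation Centrality

Graphs are undirected and unweighted, on a known set $V$ of $n$ nodes. Let $\Gamma_{st}$ be the set of shortest $s$–$t$ paths and $\sigma_{st}=|\Gamma_{st}|$. Let $f_{st}(v)$ be the fraction of these paths having $v$ as an internal node, or $0$ if there are none.

Given states $x_v\in[0,1]$, put $Z=\sum_{\{s,t\}}|x_s-x_t|$, and let $Z_v$ be the same sum over pairs avoiding $v$. The percolation centrality of $v$ is
$$p(v)=d_v\,b(v),\qquad d_v=\frac Z{Z_v}\ge1,\qquad b(v)=\sum_{\{s,t\}}\frac{|x_s-x_t|}{Z}f_{st}(v).$$
We call $|x_s-x_t|/Z$ the *weight* of the pair. We assume that the likelihood ratio $\hat d=\max_vd_v$ is $O(1)$. This is proved in [1] under a mild condition on the states.

### B. Approximation and Probes

An *$\varepsilon$-approximation* is a vector $\tilde p$ with $|\tilde p(v)-p(v)|\le\varepsilon$ for all $v$. Throughout, $1/n\le\varepsilon\le1$.

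The algorithm knows the states and the parameter $c$. It accesses the graph by *probes*: it names any node and receives the sorted list of its neighbors. An algorithm is *sound* if on every graph it returns an $\varepsilon$-approximation with probability at least $2/3$.

### C. Sparse Random Graphs

Fix $c>1$, let $G\sim G(n,c/n)$ with $n$ large, and put $L=\ln n$. We write $X\lesssim Y$ if $X\le L^CY$ for a constant $C$ depending only on $c$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

Let $\theta>0$ solve $1-\theta=e^{-c\theta}$. With probability $1-o(1)$, the largest (*giant*) component has $\theta n\pm n^{2/3}$ nodes, and $\Omega(n)$ nodes are isolated [13].

The *layer* $S_i(s)$ and the *ball* $B_i(s)$ contain the nodes at distance exactly $i$ and at most $i$ from $s$. The *rank* of $v$ from $s$ is $\mathrm{rk}_s(v)=|B_{\mathrm{dist}(s,v)}(s)|$, or $\infty$ if $v$ is unreachable. With $s$ as root, $t$ is a *descendant* of $v$ if some path of $\Gamma_{st}$ contains $v$.

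## III. Estimating the Percolation Centrality with Few Probes

Section III-A shows that the contribution of each source is nearly determined by a small ball around it. Sections III-B and III-C give the resulting algorithm and its matching lower bound. Section III-D treats sound algorithms. All proofs are in the appendix.

### A. Source Weights and Locality

Let $\bar x$ be a median of the states. With $0/0=0$, define
$$\pi_s=\frac{n|x_s-\bar x|}{Z},\qquad \omega_{st}=\frac{n|x_s-x_t|}{Z(\pi_s+\pi_t)},\qquad g_s(v)=\frac1n\sum_t\omega_{st}f_{st}(v).$$

**Lemma 1.** *We have $1\le\sum_s\pi_s\le2$, $\ \frac{|\pi_s-\pi_t|}{\pi_s+\pi_t}\le\omega_{st}\le1$, and $b(v)=\sum_s\pi_sg_s(v)$.*

**Lemma 2.** *With probability $1-O(n^{-10})$, the following hold for all nodes and radii.*

- *(P1) Degrees are at most $L$, finite distances are $O(L)$, and all components but one have $O(L)$ nodes.*
- *(P2) Disjoint balls $B,B'$ satisfy $|B||B'|\lesssim n$.*
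- *(P3) $|B_{i+j}(s)|\lesssim c^j|B_i(s)|$. If $|S_i(s)|\ge L^3$, then $|B_{i+j}(s)|\ge\min\{c^j,n/L\}$.*
- *(P4) With $s$ as root, $v$ has $\lesssim n/\mathrm{rk}_s(v)$ descendants. Hence $g_s(v)\lesssim1/\mathrm{rk}_s(v)$.*
- *(P5) $\sum_s1/\mathrm{rk}_s(v)\lesssim1$.*

We call such a graph *typical*.

A *search of size $M$* from $s$ probes successive layers until the known ball has at least $M$ nodes or the component is exhausted. It probes exactly the nodes of rank below $M$, so it makes fewer than $M$ probes. By (P4), each unexplored edge affects few targets, which leads to the following bound.

**Lemma 3.** *Fix $s$ and $M\ge1$, and let $\mathcal T$ be the record of the search of size $M$ from $s$. Let $F=\frac1n\sum_t\varphi_t(\Gamma_{st})$, where the $\varphi_t$ are fixed functions with values in $[0,1]$. With probability $1-O(n^{-7})$,*
$$|F-\mathbb E[F\mid\mathcal T]|\lesssim M^{-1/2}.$$

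The next lemma prevents the errors of many sources from accumulating at one node.

**Lemma 4.** *Fix numbers $a_s\ge0$ with $\sum_sa_s\le2n$. With probability $1-O(n^{-9})$, every $v$ satisfies $\sum_s\min\{1,a_s/\mathrm{rk}_s(v)\}\lesssim1$.*

### B. LocalPerc Algorithm

Define the non-increasing function
$$\Psi(\eta)=\sum_{s:\,\pi_s\ge\eta}(\pi_s/\eta)^2 .$$
From now on, $C$ is a sufficiently large constant depending on $c$.

**Algorithm 1: LocalPerc**

1. Set $\eta=\varepsilon/L^C$. If $\Psi(\eta)\ge n$, probe every node and return the exact scores.
2. From each $s$ with $\pi_s\ge\eta$, run a search of size $M_s=(\pi_s/\eta)^2$, with record $\mathcal T_s$.
3. Set $\tilde g_s(v)=\mathbb E[g_s(v)\mid\mathcal T_s]$ if this search probed $v$. In all other cases set $\tilde g_s(v)=0$.
4. Return $\tilde p(v)=d_v\sum_s\pi_s\tilde g_s(v)$.

The expectation in step 3 is over random completions of the record, so it requires no probes.

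### C. Analysis of LocalPerc

In this section the state vector is arbitrary, but is fixed before $G$ is drawn.

**Theorem 1.** *LocalPerc makes at most $\min\{n,\Psi(\varepsilon/L^C)\}$ probes, and returns an $\varepsilon$-approximation with probability $1-O(n^{-5})$ over $G$.*

For moderate accuracy, step 3 has a closed form. For a node $v\ne s$ probed from $s$, let $\phi_s(v)$ be the fraction of the last discovered layer that descends from $v$. Set $\phi_s(v)=0$ for all other $v$, and whenever the search exhausts the component.

**Proposition 1.** *If $\varepsilon\ge n^{-1/4}L^{C+1}$, then with probability $1-o(1)$ the vector*
$$\tilde p(v)=\theta\,d_v\sum_{s:\,\pi_s\ge\eta}\pi_s\phi_s(v)$$
*is an $\varepsilon$-approximation and, given sorted states, is computed in time $O(n)+\tilde O(\Psi(\eta))$.*

No algorithm does substantially better, for any state vector.

**Theorem 2.** *An adaptive randomized algorithm that always makes fewer than $\min\{n,\Psi(L^C\varepsilon)\}/L^C$ probes fails to return an $\varepsilon$-approximation with probability at least $\theta-o(1)$, over $G$ and its own coins.*

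Consider the Random Seeds setting of [1], where $k$ nodes have state $1$ and the others have state $0$. For $2\le k\le\sqrt n$, each seed has $\pi_s=(1+o(1))/k$. For $\varepsilon\le1/(kL^C)$ and failure probability $\theta/2$, the optimal number of probes is therefore
$$\tilde\Theta\big(\min\{n,\ 1/(k\varepsilon^2)\}\big).$$
If a seed lies in the giant component, one of its at most $L$ neighbors has centrality $\gtrsim1/k$, so $\ell\gtrsim1/(k\varepsilon^2)$. LocalPerc then uses only polylogarithmically many probes for each sample that PercIS draws.

### D. Comparison with Sound Algorithms

LocalPerc relies on the unseen part of the graph being random, whereas PercIS does not. Keeping the worst-case guarantee still allows a saving of about $\sqrt\ell$, by sharing searches among sampled pairs. In this section the states may depend on the graph.

**Theorem 3.** *There is an algorithm that, on every graph, returns an $\varepsilon$-approximation with probability $1-O(n^{-2})$. On every typical graph it makes $\tilde O(\sqrt{n\ell})$ probes in expectation, where $\ell=(\nu+\varepsilon)/\varepsilon^2$. It does not need to know $\nu=\max_vp(v)$.*

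**Theorem 4.** *Fix $\alpha\in(0,1)$. With probability $1-o(1)$, the graph $G$ has the following property. For every state vector giving total weight at least $\alpha$ to the pairs inside the giant component, and every $\varepsilon\in[1/n,\alpha/7]$, every sound algorithm makes $\tilde\Omega(\sqrt{n/\varepsilon})$ probes on $G$ in expectation.*

For fixed states, the weight inside the giant component has mean $\theta^2+o(1)$. The hypothesis with $\alpha=\theta^2/2$ thus holds with constant probability.

Under the hypotheses of Theorem 4, the optimal sound cost is $\tilde\Theta(\sqrt{n/\varepsilon})$ whenever $\nu=\tilde O(\varepsilon)$. The bound for PercIS in that range is $\tilde O(\sqrt n/\varepsilon)$.

## IV. Conclusion

On $G(n,c/n)$ with independently chosen states, the states alone determine how many probes are needed, up to polylogarithmic factors in the count and the accuracy. The factor $\sqrt n$ in PercIS is the cost of being correct on other graphs as well.

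Theorems 3 and 4 leave a gap when $\varepsilon$ is much smaller than $\nu$. It also remains open to extend Theorem 1 to states produced by a contagion on the graph, and to heavy-tailed degree distributions.

## Appendix: Missing Proofs

Besides textbook inequalities, we use three results.

- **Freedman [14].** A martingale with increments bounded by $a$ and total conditional variance at most $w$ ends at distance at least $y$ from its start with probability at most $2\exp(-y^2/(2w+2ay))$.
- **Chatterjee [15].** If $a_{ij}\in[0,1]$, $\tau$ is a uniform permutation and $X=\sum_ia_{i\tau(i)}$, then $\Pr(|X-\mathbb EX|\ge y)\le2\exp(-y^2/(4\mathbb EX+2y))$.
- **Erdős [16].** If $|a_1|,\dots,|a_m|\ge a>0$ and the $\xi_i$ are independent fair bits, then $\sum_ia_i\xi_i$ lies in a given interval of length $y$ with probability $O((1+y/a)/\sqrt m)$.

In the proofs of Theorems 2 and 4, $H=L^A$ for a large constant $A$ that is chosen last. Exponents hidden by $\lesssim$ never depend on $A$.

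### Proof of Lemma 1

Let $N(z)$ count the states above $z$. Then
$$Z=\int N(n-N)\,dz,\qquad \sum_s|x_s-\bar x|=\int\min\{N,n-N\}\,dz,$$
which gives the first claim. The second is the triangle inequality. For the third, write the weight of $\{s,t\}$ as $(\pi_s+\pi_t)\omega_{st}/n$ and use $f_{st}=f_{ts}$. ∎

### Proof of Lemma 2

Each probabilistic assertion below holds for all nodes and radii simultaneously with probability $1-O(n^{-10})$. The degree bound follows from Chernoff's inequality.

*Expansion.* Call a connected set of $k\le n^{2/3}$ nodes *poor* if it has fewer than $\gamma k$ outside neighbors. The expected number of connected $k$-sets is at most $\binom nkk^{k-2}(c/n)^{k-1}\le n(ec)^k$. The number of outside neighbors of a set is binomial with mean $(c-o(1))k$, independently of its internal edges. Since $ce^{1-c}<1$, there are constants $\gamma,\gamma'>0$ with
$$\mathbb E[\#\text{ poor }k\text{-sets}]\le n(ec)^ke^{-(c-\gamma\ln(ec/\gamma)-o(1))k}\le ne^{-\gamma'k}.\tag{1}$$
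Hence, for a constant $K$, no poor set has $KL$ or more nodes.

*Meeting.* Reveal $B_i(s)$ and $B_j(t)$ by probing all but their last layers. If the balls are disjoint, the pairs between their last layers are still unexposed. A union bound gives
$$|S_i(s)||S_j(t)|\ge15nL\ \Longrightarrow\ \mathrm{dist}(s,t)\le i+j+1.\tag{2}$$
By expansion, a node in a component of size at least $KL$ has a layer of size $\gtrsim n^{2/3}$ within distance $O(L)$. With (2), this proves (P1).

If $B_i(s)$ and $B_j(t)$ are disjoint and $i\ge1$, applying (2) to each pair of layers gives $|B_{i-1}(s)||B_j(t)|=O(nL^3)$. The degree bound then gives (P2). The case $i=0$ is trivial.

*Growth.* Fix $s$. Put $n_i=|S_i(s)|$, $N_i=\max\{n_i,L^3\}$ and $c_i=c(1-|B_i(s)|/n)$. Given the earlier layers, $n_{i+1}$ is binomial with parameters $n-|B_i(s)|$ and $1-(1-c/n)^{n_i}$. Chernoff's inequality gives
$$N_{i+1}\le(\max\{c_i,1\}+O(1/L))\,N_i,\tag{3}$$
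$$n_{i+1}\ge(c_i-O(1/L))\min\{n_i,n/L\}\qquad\text{if }n_i\ge L^3.\tag{4}$$
Iterating over the $O(L)$ layers proves (P3).

Now suppose $L^3\le M\le n/L^4$ and $n_r\ge M$. We claim that nonempty layers satisfy
$$n_j/n_i\le n/M\qquad(r\le i\le j).\tag{5}$$
Let $k\ge r$ be the first index with $n_{k+1}<M$. The claim is clear for $i\le k$. By (4), $c_k\le1+O(1/L)$. The $c_i$ are non-increasing, so for $i>k$ inequality (3) gives $n_j=O(N_i)=O(L^3n_i)$. This proves (5).

*Descendants.* Condition on all the layers from $s$. The parent sets of the nodes are then independent. Each is a $c/n$-random subset of the preceding layer, conditioned to be nonempty.

Fix $u\in S_r(s)$, and let $Y_i$ be the fraction of layer $i$ that descends from $u$. Given $Y_i$, the nodes of layer $i+1$ descend from $u$ independently, each with probability
$$\frac{1-(1-c/n)^{n_iY_i}}{1-(1-c/n)^{n_i}}\le Y_i(1+cn_i/n).$$
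For $0\le\zeta\le n_{i+1}$, it follows that
$$\mathbb E[e^{\zeta Y_{i+1}}\mid Y_i]\le\exp\big(\zeta(1+\zeta/n_{i+1})(1+cn_i/n)Y_i\big).$$
Put $h=\sum_{i=r}^j1/n_i$, and iterate backward from layer $j$, starting with $\zeta=e^{-c-1}/h$. The factors $1+cn_i/n$ have product at most $e^c$. While the coefficient is at most $1/h$, the other factors have product at most $e$. By induction, the coefficient never exceeds $1/h$, which is at most each $n_i$ involved.

Thus $\mathbb Ee^{\zeta Y_j}\le e^{1/(hn_r)}\le e$, and Markov's inequality gives $Y_j=O(Lh)$. Under the hypothesis of (5), the node $u$ therefore has $O(L^3n/M)$ descendants.

Given a reachable $v$, some layer $r\le\mathrm{dist}(s,v)$ has $n_r\gtrsim\mathrm{rk}_s(v)$. If $n_r<L^3$, (P4) is trivial. Otherwise apply the last bound to an ancestor of $v$ in that layer, with $M=\min\{n_r,n/L^4\}$.

*Ranks.* Let $W_a(v)=\{s:\mathrm{rk}_s(v)\le a\}$. This set is connected, because it contains every shortest path from one of its members to $v$. We show $|W_a(v)|\lesssim a$. Summing over powers of two then gives (P5).

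First take $a_0=L^5$, and choose $j=O(\ln L)$ with $(1+\gamma)^j\ge2a_0$. Let $W\subseteq W_{a_0}(v)$ be connected, with $KL\le|W|\le\sqrt n$. By expansion, at least $2a_0|W|$ nodes lie within distance $j$ of $W$. Members at distance at least $j$ from $v$ have $j$-balls of size at most $a_0$. The $j$-balls of the other members lie in $B_{2j}(v)$. Hence $a_0|W|\le|B_{2j}(v)|\lesssim1$, and so $|W_{a_0}(v)|\lesssim1$.

Next let $a<n/L$, since larger $a$ is trivial, and take $s\in W_a(v)$. Follow a shortest path from $s$ to $v$. Stop at the first node $u$ that equals $v$ or whose layer has at least $L^3$ nodes. By (P1), $s\in W_{a_0}(u)$. By (P3), $c^{\mathrm{dist}(u,v)}\le a$. There are $\lesssim a$ such nodes $u$, and each accounts for $\lesssim1$ sources. ∎

### Proof of Lemma 3

If the component is exhausted, $\mathcal T$ determines $F$. Otherwise continue the BFS, exposing the unexposed pairs at each node one at a time, and consider the Doob martingale of $F$. Stop it if the conditional probability that $G$ is not typical exceeds $n^{-3}$. By Doob's maximal inequality, this happens with probability $O(n^{-7})$.

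When a pair $e$ at a node $u$ is exposed, $\mathrm{rk}_s(u)$ is already known. The increment is $(\mathbf 1[e\in G]-c/n)\Delta$, where
$$\Delta=\mathbb E[F(G)-F(G-e)\mid\text{past},\ e\in G].$$
Deleting $e$ changes $\Gamma_{st}$ only if $t$ descends from $u$. Conditioning on $e\in G$ raises the probability of an atypical graph to at most $n^{-2}$. So (P4) gives $|\Delta|\lesssim1/\mathrm{rk}_s(u)$.

If $u$ is the $i$-th node in BFS order and was not probed by the search, its rank is at least $\max\{i,M\}$. The increments are therefore $\lesssim1/M$. Each node exposes at most $n$ pairs, so the total conditional variance is
$$\lesssim\sum_i\max\{i,M\}^{-2}=O(1/M).$$
Freedman's inequality completes the proof. ∎

### Proof of Lemma 4

The law of $G$ is invariant under relabeling. We may therefore fix a typical graph and assign the numbers $a_s$ to its nodes by a uniform permutation. For each $v$, the sum has mean at most $\frac1n\sum_sa_s\sum_u1/\mathrm{rk}_u(v)\lesssim1$, by (P5). Apply Chatterjee's inequality and a union bound. ∎

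### Proof of Theorem 1

The probe bound is immediate. Assume $\Psi(\eta)<n$, and put $a_s=\max\{\pi_s/\eta,(\pi_s/\eta)^2\}$. Then $\sum_sa_s\le n+\Psi(\eta)\le2n$. We claim that
$$\pi_s|\tilde g_s(v)-g_s(v)|\lesssim\eta\min\{1,a_s/\mathrm{rk}_s(v)\}.\tag{6}$$

If $v$ was probed from $s$, then $\mathrm{rk}_s(v)<M_s=a_s$. By Lemma 3, the left side is $\lesssim\pi_s/\sqrt{M_s}=\eta$.

Otherwise $\mathrm{rk}_s(v)\ge a_s$, including when $\pi_s<\eta$. By (P4), the left side is $\lesssim\pi_s/\mathrm{rk}_s(v)\le\eta a_s/\mathrm{rk}_s(v)$.

Thus (6) holds for all $s,v$ with probability $1-O(n^{-5})$. Lemmas 1 and 4 give $|\tilde p(v)-p(v)|\lesssim\eta$, so the error is at most $\varepsilon$ for large $C$. ∎

### Proof of Proposition 1

Here $\eta\ge Ln^{-1/4}$ and $\Psi(\eta)\le4/\eta^2$. Under the degree bound, the searches discover $o(\sqrt n)$ nodes. They thus expose $o(n)$ pairs between already discovered nodes, and with probability $1-o(1)$ every record is a tree. It suffices to verify (6) for $v$ probed from $s$, with $\theta\phi_s(v)$ in place of $\tilde g_s(v)$.

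If the search exhausts its component, then $g_s(v)\le M_s/n\le\eta$. If it does not and $s$ is outside the giant component, then $M_s=O(L)$, so $\pi_s\lesssim\eta$. In both cases (6) holds.

In the remaining case, put $F_s=\frac1n\sum_t\omega_{st}\mathbf 1[\Gamma_{st}\ne\emptyset]$. Given a tree record, the nodes of its last layer are interchangeable in the unexplored graph. Hence, for $t$ outside the ball,
$$\mathbb E[f_{st}(v)\mid\mathcal T_s]=\phi_s(v)\Pr(\Gamma_{st}\ne\emptyset\mid\mathcal T_s).$$
It follows that $\tilde g_s(v)=\phi_s(v)\,\mathbb E[F_s\mid\mathcal T_s]+O(n^{-1/2})$.

By Lemma 3, $\pi_s|\mathbb E[F_s\mid\mathcal T_s]-F_s|\lesssim\eta$. By Lemma 1, $\pi_s(1-\omega_{st})\le2\pi_t$, so $\pi_s|F_s-\theta|=O(n^{-1/3})$. This proves (6).

Prefix sums of the sorted states give all $\pi_s$ and $d_v$ in time $O(n)$. Counting last-layer descendants in each tree gives $\phi_s$. ∎

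### Proof of Theorem 2

We move subtrees between two branches of a BFS tree in a way that preserves the law of $G$. The algorithm will miss most of the moves, and together they change a centrality by more than $\varepsilon$.

*Parameters.* Put $\eta=H\varepsilon$, and assume $\Psi(\eta)>0$. Grouping the weights by powers of two gives a number $\pi\ge\eta$ and $k$ nodes of weight at least $\pi$, with $k(\pi/\eta)^2\ge\Psi(\eta)/O(L)$. Set
$$M=\min\{H(\pi/\eta)^2,\ n/H\},$$
and let $J$ consist of $\min\{k,\lfloor n/M\rfloor\}$ of these nodes. Then
$$H\le M\le n/H,\qquad\varepsilon\sqrt M/\pi\le H^{-1/2},\qquad\min\{n,\Psi(\eta)\}/H\le|J|M\le n.\tag{7}$$
It suffices to defeat algorithms making at most $|J|M/H$ probes.

Choose $s\in J$ uniformly, independently of $G$ and the algorithm. It lies in the giant component with probability $\theta+o(1)$. The assertions below hold on this event, apart from events of probability $o(1)$.

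*The boundary.* Let $r$ be the first index with $n_r=|S_r(s)|\ge M$. By (P1), $r$ exists and $|B_{r+1}(s)|\lesssim M$. Let $\mathcal T$ record the probes of $B_{r-1}(s)$, and put $U=\{u\in S_r(s):\sigma_{su}=1\}$. Call $u\in U$ *clean* if it has no neighbor in $S_r(s)$.

Given the layers, a node of layer $i+1$ has a second parent with probability at most $c|S_i(s)|/n$. Following parents toward $s$ shows that a node of $S_r(s)$ fails to be clean with probability at most $c|B_r(s)|/n$. By Markov's inequality, only $\lesssim M/H$ nodes of $S_r(s)$ are not clean.

Call a clean node *empty* if it has no children, and *rich* if $g_s(u)\ge\theta/(6n_r)$. Given $\mathcal T$, the nodes of $S_r(s)$ are independently childless with probability at least $(1-c/n)^n$. So $\Omega(M)$ nodes are empty.

By Lemma 1, $\omega_{st}\ge1/2$ unless $\pi_t>\pi_s/3$. This exception covers at most $6/\pi_s\le6n/H$ targets. Hence
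$$\sum_{u\in S_r(s)}g_s(u)=\frac1n\sum_{t:\ r<\mathrm{dist}(s,t)<\infty}\omega_{st}\ge\theta/3 .$$
Each summand on the left is $\lesssim1/M$ by (P4), so $\gtrsim M$ nodes are rich.

*Active pairs.* The shortest paths from $s$ to $U$ form a tree of degree at most $L$. Consider its deepest node with more than half of $U$ below it. The largest child of that node is internal to between $|U|/(2L)$ and $|U|/2$ of the paths. Choose $v$ uniformly among all nodes with this property.

Pair each $u_i\in U$ below $v$ with a distinct $u_i'\in U$ not below $v$, using only $\mathcal T$ and $v$. Call a pair *active* if one member is rich and the other is empty. If no such $v$ exists, there are no active pairs.

Given $\mathcal T$, permuting the labels of $U$ in $G-B_{r-1}(s)$ preserves the law of $G$. Since $\sigma_{su}=1$ on $U$, it also permutes the types rich and empty. So the types are placed on $U$ by a uniform permutation, and given their counts the number of active pairs has mean $\gtrsim M$. A transposition changes this number by at most $2$. By Azuma's inequality and $M\ge H$, there are $\gtrsim M$ active pairs.

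*Switching.* To *switch* an active pair, transfer all child edges of its rich member to its empty member. This exchanges their values of $g_s$. It preserves $\mathcal T$, the layers, the path counts from $s$, the set of active pairs and the number of edges.

Let $G^\xi$ result from switching each active pair $i$ with $\xi_i=1$, where the $\xi_i$ are independent fair bits. For fixed $\mathcal T$, pairing and $\xi$, this map is a measure-preserving involution. So $(G^\xi,s,v)$ has the same law as $(G,s,v)$. Moreover,
$$g_s^{G^\xi}(v)=g_s(v)+\sum_{i\text{ active}}\xi_i\big(g_s(u_i')-g_s(u_i)\big),\tag{8}$$
and each coefficient has absolute value $\gtrsim1/M$. We run the algorithm on $G^\xi$.

*Few switches are seen.* Apply Lemma 4 with $a_u=M$ on $J$ and $a_u=0$ elsewhere. It shows that each node lies in $\lesssim1$ of the balls $B_{r+1}(s)$, as $s$ ranges over the members of $J$ in the giant component. The input is independent of $s$. By Markov's inequality, the algorithm probes only $\lesssim M/H$ nodes of $B_{r+1}(s)$.

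Fix $G,s,v$, the pairing and the algorithm's coins. Reveal $\xi_i$ when the algorithm probes a member of pair $i$ or one of their children. The revealed bits determine all answers. Each probe in $B_{r+1}(s)$ reveals at most $L$ bits, and other probes reveal none. At termination, the unrevealed bits are independent and fair, and $\gtrsim M$ of them belong to active pairs.

*The other sources are negligible.* The law of $(G,v)$ given $s$ is invariant under relabelings fixing $s$. By (P5), each $u\ne s$ satisfies $\mathbb E[\mathbf 1[G\text{ typical}]/\mathrm{rk}_u(v)]\lesssim1/n$. Then (P4) and Markov's inequality give
$$\sum_{u\ne s}\pi_ug_u(v)\lesssim1/n\le\varepsilon .$$
The same holds in $G^\xi$, by equality of laws.

A correct output therefore places $\pi_sg_s^{G^\xi}(v)$ in an interval of length $\lesssim\varepsilon$ around $\tilde p(v)/d_v$. By (8), Erdős's inequality and (7), this has probability
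$$\lesssim\frac{1+\varepsilon M/\pi}{\sqrt M}\le2H^{-1/2},$$
which is $o(1)$ for large $A$. The algorithm fails with probability at least $\theta-o(1)$. ∎

### Proof of Theorem 3

*Estimator.* Draw independent sources $s_1,s_2,\dots$ from $\pi/\|\pi\|_1$ and independent uniform targets $t_1,t_2,\dots$. By Lemma 1, the function $\psi(s,t)=\|\pi\|_1\omega_{st}f_{st}(v)$ takes values in $[0,2]$ and has mean $b(v)$. Its variance is thus at most $2b(v)$.

Let $A_{ij}$ be its average over all pairs formed from the first $2^i$ sources and the first $2^j$ targets. Define
$$E_k=\sum_{i+j=k}A_{ij}-\sum_{i+j=k-1}A_{ij}.$$
Write $\psi=b(v)+\psi_1(s)+\psi_2(t)+\psi_3(s,t)$, where each $\psi_i$ has mean zero in each of its arguments. These terms are orthogonal, so each has variance at most $2b(v)$.

In $E_k$, the constant term has total coefficient $1$. The $\psi_1$ terms telescope to an average over $2^k$ sources, and the $\psi_2$ terms to an average over $2^k$ targets. The values $\psi_3(s_i,t_j)$ are pairwise uncorrelated, so each of the $2k+1$ averages of $\psi_3$ has variance at most $4b(v)/2^k$.

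Hence $E_k$ has root mean square error $O(k\sqrt{b(v)/2^k})$. The median of $O(L)$ independent copies has error of this order at every node, with probability $1-O(n^{-2})$.

As in [1], use two phases. First take $2^k=\Theta(L^3/\varepsilon)$. All errors are then at most $(b(v)+\varepsilon)/2$. So $\hat\nu$, defined as $\varepsilon$ plus the largest estimate, is $\Theta(\nu+\varepsilon)$. Next take $2^k=\Theta(L^3\hat\nu/\varepsilon^2)$, with fresh samples. All errors are now $O(\varepsilon/\sqrt L)$, and multiplying the estimates by $d_v$ gives an $\varepsilon$-approximation. This argument holds on every graph.

*Probes.* Consider an average with $a$ sources and $a'$ targets. For each pair $(s,t)$, grow balls $B$ around $s$ and $B'$ around $t$ until they meet or a component is exhausted. Expand $B$ by one layer if $a|B|\le a'|B'|$, and expand $B'$ otherwise. This determines $\Gamma_{st}$. Store all answers, so that no node is probed twice.

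On a typical graph, (P2) shows that $B$ is expanded only when $|B|\lesssim\sqrt{na'/a}$. All probes on behalf of one source thus lie in a single ball of that size. The symmetric bound holds for targets, so the average costs $\lesssim\sqrt{naa'}$ probes.

There are $O(L^2)$ averages, each with $aa'\le2^k\lesssim\ell$. A failed first phase adds at most $n\cdot O(n^{-2})$ to the expected cost. ∎

### Proof of Theorem 4

We turn an isolated node into a hub whose neighbors the algorithm is unlikely to probe.

Call a node $t$ of the giant component *fast* if it lies in no poor set of size at least $\ln L$. By (1) and Markov's inequality, with probability $1-o(1)$ all but $o(n)$ nodes of the giant component are fast. A fast node has a layer of size at least $L^3$ within distance $O(\ln L)$. So (P3) gives $|B_j(t)|\gtrsim\min\{c^j,n\}$ for all $j$.

Fix a typical $G$ with this property, with a giant component of size $(\theta+o(1))n$, and with $\Omega(n)$ isolated nodes. These conditions do not involve the states.

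*Candidate neighbors.* Put $\lambda=H\sqrt{\varepsilon/n}$, so that $n\lambda\ge H$. Let $X$ contain each node independently with probability $\lambda$.

For $s$ in the giant component, let $i_s$ be the first radius with $|B_{i_s}(s)|\ge L^2/\lambda$. With probability $1-o(1)$, the set $X$ meets all these balls. Let $j$ be the largest integer with $c^j\le n\lambda/\sqrt H$. By (P1) and (P3),
$$|B_{i_s+j+2}(s)|\lesssim n/\sqrt H,\qquad\text{and}\qquad\lambda|B_j(t)|\ge H\varepsilon\ \text{ for fast }t.$$
Let $T_s$ be the set of fast nodes outside $B_{i_s+j+2}(s)$, and define
$$Y(X)=\frac1n\sum_{s\text{ in the giant}}\pi_s\sum_{t\in T_s}\omega_{st}\,\mathbf 1[X\cap B_j(t)\ne\emptyset].$$
Each $T_s$ omits only $o(n)$ nodes of the giant component. Without the indicators, the sum is therefore at least $\alpha-o(1)$. Hence
$$\mathbb EY\ge\tfrac12(\alpha-o(1))\min\{1,H\varepsilon\}\ge3\varepsilon .$$

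Removing one node from $X$ lowers $Y$ by at most $\beta=\frac2n\max_u|B_j(u)|\lesssim\sqrt{H\varepsilon/n}$. These decreases, summed over $X$, total at most $Y$. The Efron–Stein inequality gives
$$\mathrm{Var}\,Y\le\mathbb E\sum_{u\in X}\big(Y(X)-Y(X\setminus\{u\})\big)^2\le\beta\,\mathbb EY.$$
Since $\varepsilon\ge1/n$, we have $\beta/\mathbb EY=o(1)$. So $Y>2\varepsilon$ with probability $1-o(1)$.

*The hub.* Suppose a sound algorithm makes at most $1/(10\lambda)$ probes on $G$ in expectation, and let $q(u)$ be the probability that it probes $u$. By Markov's inequality, $\sum_{u\in X}q(u)\le1/5$ with probability at least $1/2$. Fix an $X$ that satisfies this, meets every $B_{i_s}(s)$, and has $Y(X)>2\varepsilon$. Fix also an isolated node $z$ with $q(z)=O(1/(n\lambda))=o(1)$.

Form $G'$ by joining $z$ to all of $X\setminus\{z\}$. Every pair $(s,t)$ counted in $Y(X)$ has distance at most $i_s+j+2$ in $G'$, and a larger distance in $G$. All its shortest paths in $G'$ therefore pass through $z$. Thus $p(z)>2\varepsilon$ in $G'$, while $p(z)=0$ in $G$.

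With the same coins, the runs on $G$ and $G'$ coincide unless the run on $G$ probes $X\cup\{z\}$, which has probability at most $1/4$. So on $G'$ the algorithm outputs $\tilde p(z)\le\varepsilon$ with probability at least $2/3-1/4>1/3$. This contradicts soundness, and the expected number of probes on $G$ must exceed $\sqrt{n/\varepsilon}/(10H)$. ∎
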